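# A Sharp Finite-Sample Law for Isotropic Outliers in the Least Square Regression Model for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering groups data by the linear subspaces they lie in. The least square regression (LSR) model does this by regressing each point on the others with a ridge parameter $\lambda$. Yamaguchi *et al.* measured its robustness by the ratio $R$ of the outliers' to the inliers' contribution to a reconstructed inlier. For $n$ inliers and $m$ outliers, uniform on the unit spheres of nested subspaces of dimensions $d\le D$, they showed that $R$ approaches $md/(nD)$ when $n$ and $m$ grow proportionally and $d,D,\lambda$ stay fixed. We keep this data model and remove the restrictions on its parameters. First, for all $(n,m,d,D,\lambda)$ we approximate $R$ by an explicit number $\rho$ with relative error $O(\sqrt V)$, where $V$ is also explicit. The bound is informative whenever $V$ is small, and its constants depend on none of the five parameters. Second, for $d\ge2$ and $V$ below an absolute constant, we prove that no deterministic approximation has a smaller order of error. Third, we show that $\rho\le md/(nD)$, find exactly when the earlier formula remains valid for fixed $\lambda$, and locate a transition at $m=D-d$ when $n>d$. Finally, we give additive estimates when either the inliers or the outliers are arbitrary.

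## 1 Introduction

Images of a face and trajectories of a rigid body lie near low-dimensional subspaces. *Subspace clustering* recovers such groups from unlabeled data. Real data also contain outliers, so one would like to know how much they affect the result.

**Prior Work:** Self-representation methods write each point as a combination of the others and apply spectral clustering to the coefficients. Examples are sparse subspace clustering [4] and LSR [10]. Outlier detection guarantees are known for sparse representations [16, 21] and for thresholded correlations [5]. For LSR, the closest work is that of Yamaguchi, Irie, Kawanishi and Kashino [20], whose Theorem 1 we improve.

The relevant tools are deterministic approximations of random resolvents, which go back to Marchenko and Pastur [12]. Their fixed-point equations for several populations are known [1, 19]. Anisotropic local laws [7, 11] treat one population under growth and spectral regularity conditions. Recent bounds for one population [17] or several [9] are additive, and hold with the ridge parameter in a compact set away from zero. Dimension-free laws [2, 3, 13] concern one population. The relative error in [13], for example, is the inverse square root of the sample size times logarithms and a factor depending on the ridge and the spectrum.

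**LSR:** For a data matrix $X$ and $\lambda>0$, LSR [10] solves
$$\min_Z\ \|X-XZ\|_F^2+\lambda\|Z\|_F^2\quad\text{subject to } Z_{ii}=0\text{ for all }i.\tag{1}$$
Suppose an inlier is reconstructed from $n$ other inliers and $m$ outliers, uniform on the unit spheres of nested subspaces of dimensions $d\le D$. Theorem 1 of [20] says that the contribution ratio $R$ (Definition 1 below) satisfies $R/\rho_0\to1$ in probability, where
$$\rho_0=\frac{md}{nD},$$
as $n,m\to\infty$ in a fixed proportion with $d,D,\lambda$ fixed. This leaves three questions:

- How accurate is the formula for a given data set?
- What happens when the dimensions are comparable to the sample sizes, or larger?
- How does robustness depend on $\lambda$, which is absent from the limit?

**Contributions:** We answer these questions in the same data model, and then relax the model.

- We approximate $R$ by a number $\rho$ with relative error $O(\sqrt V)$, uniformly over all five parameters and without logarithms. For $d\ge2$ and small $V$ we prove a matching lower bound (Theorem 1).
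- For fixed $\lambda$ and $n,m\to\infty$, we give a necessary and sufficient condition for $R/\rho_0\to1$ (Corollary 1).
- For $d<D$ we show that $\rho$ increases strictly to $\rho_0$ as $\lambda$ grows. For $n>d$, its small-$\lambda$ behavior changes at $m=D-d$ (Corollary 2).
- We give additive estimates when one of the two populations is arbitrary (Corollary 3).

The equations defining $\rho$ are a case of the known fixed-point equations. When $n,m,d,D$ are all comparable and $\lambda$ is fixed, the limit of $R$ can be extracted from existing results such as [9]. The new content of Theorem 1 is the relative accuracy, its uniformity and its exact order. Relative accuracy matters because the outliers' contribution is tiny precisely when LSR is robust.

## 2 Viewing Isotropic Data as a Regularizer

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. A scalar added to a matrix means that multiple of the identity. Positive constants $c,C$ are absolute, and $C_s$ depends only on $s$.

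**Why a regularizer?:** Random predictors are known to act as an extra ridge penalty [8], whose size in high dimension is given by the equation of [12]. We need the exact order of the error in this replacement.

**Proposition 1.** *Let $\Lambda$ be a positive definite $D\times D$ matrix, and let $Y$ have $m$ independent columns uniform on the unit sphere of $\mathbb R^D$. Let $\tau>0$ be the unique solution of $m=D\tau+\tau\operatorname{tr}(\Lambda+\tau)^{-1}$, and put*
$$G=(\Lambda+YY^{\mathrm T})^{-1},\quad \bar G=(\Lambda+\tau)^{-1},\quad \nu=m-\tau^2\operatorname{tr}\bar G^2,\quad \eta=\tau/\sqrt\nu .$$
*For $s\ge2$ and $\nu\ge C_s$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le C_s\nu^{-s}$ such that:*

*(a) $\|v^{\mathrm T}(G-\bar G)v'\,1_\Omega\|_s\le C_s\eta\,|\bar Gv|\,|\bar Gv'|$ for all fixed vectors $v,v'$;*

*(b) $\|\operatorname{tr}[\Lambda(G-\bar G)]\,1_\Omega\|_s\le C_sD\eta$.*

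*Moreover, if $\nu\ge C$ and $\Lambda$ is diagonal, then:*

*(c) $\mathbb P(|G_{kl}|\ge c\,\eta\,\bar G_{kk}\bar G_{ll})\ge c$ for all $k\ne l$.*

The event $\Omega$ may use auxiliary independent randomness. The effective sample size $\nu$ also appears in risk formulas for ridge regression [3]. The proof is in Supplementary B.

**Derivation:** With two populations, each acts as a penalty for the other. We therefore define $\alpha,\mu>0$ by
$$n=d\alpha+dp,\qquad m=D\mu+dq+(D-d)r,\tag{2}$$
where
$$\kappa=\lambda+\alpha+\mu,\qquad p=\frac\alpha\kappa,\qquad q=\frac\mu\kappa,\qquad r=\frac{\mu}{\lambda+\mu}.$$
To see that the solution exists and is unique, replace $\mu$ by a variable $\xi>0$. The first equation determines $\alpha=\alpha_\xi$. Let $h(\xi)$ be the resulting right side of the second equation. Put $f=d\alpha+dp\lambda/\kappa$ and
$$\nu_1=n-dp^2=f+dpq.$$
Differentiating the first equation gives $\xi\alpha_\xi'/\alpha_\xi=dpq/\nu_1\in[0,1]$. Hence
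$$\nu_2:=\xi h'(\xi)=D\xi+\frac{dq\lambda}{\kappa}+(D-d)r(1-r)+\frac{dpq\,f}{dpq+f}>0.\tag{3}$$
So $h$ increases from $0$ to $\infty$, and $h(\mu)=m$ has exactly one solution.

Unless stated otherwise, these quantities are evaluated at $\xi=\mu$. Define
$$\rho=\frac\mu\alpha,\qquad \tilde m=m-(D-d)r^2,\qquad V=\frac{1/n+1/\tilde m}{1-dp^2/n-dq^2/\tilde m}.\tag{4}$$
Eqs. (2) and (3) give $\nu_2=\tilde m-dq^2n/\nu_1$. Therefore
$$V=\frac{n+\tilde m}{\nu_1\nu_2}=\frac1{\nu_1}+\frac1{\nu_2}\Big(1+\frac{dp^2}{\nu_1}\Big)\Big(1+\frac{dq^2}{\nu_1}\Big).\tag{5}$$

## 3 Robustness toward Outliers at Finite Size

We identify the outlier subspace with $\mathbb R^D$ and let $\mathbb S\subseteq\mathbb R^D$ have dimension $d$. The inliers $x,u_1,\dots,u_n$ are uniform on the unit sphere of $\mathbb S$. The outliers $y_1,\dots,y_m$ are uniform on the unit sphere of $\mathbb R^D$. All points are independent. Put
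$$A=\sum_ju_ju_j^{\mathrm T},\qquad B=\sum_jy_jy_j^{\mathrm T},\qquad G=(A+B+\lambda)^{-1}.$$
In problem (1), the column for $x$ is the ridge regression of $x$ on the other points. Its coefficients are $u_j^{\mathrm T}Gx$ and $y_j^{\mathrm T}Gx$, so the reconstruction is $AGx+BGx$.

**Definition 1** (Contributions [20])**.** *The two contributions to the reconstruction of $x$ are $\mathrm{Cont}^{\rm in}=x^{\mathrm T}AGx$ and $\mathrm{Cont}^{\rm out}=x^{\mathrm T}BGx$. Their ratio is $R=\mathrm{Cont}^{\rm out}/\mathrm{Cont}^{\rm in}$, with $R=\infty$ if the denominator vanishes.*

**Theorem 1.** *Let $n,m\ge1$, $1\le d\le D$ and $\lambda>0$ be arbitrary.*

*(i) For every $s\ge2$ and $0<\varepsilon\le1$,*
$$\mathbb P\left(\max\left\{\Big|\frac{\mathrm{Cont}^{\rm in}}p-1\Big|,\ \Big|\frac{\mathrm{Cont}^{\rm out}}q-1\Big|,\ \Big|\frac R\rho-1\Big|\right\}>\varepsilon\right)\le C_s\Big(\frac{\sqrt V}{\varepsilon}\Big)^s .$$

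*(ii) There is an absolute $c>0$ such that, if $d\ge2$ and $V\le c$, every real number $\rho'$ satisfies*
$$\mathbb P\big(|R-\rho'|\ge c\,\rho\sqrt V\big)\ge c .$$

The proof is in Supplementary C and D. The size of $V$ is described by
$$\frac1n+\frac1m\le V\le\Big(1+\frac1\lambda\Big)^2\Big(\frac1n+\frac1m\Big),\tag{6}$$
$$V\le2\Big(\frac1n+\frac1m+\frac1{|m-(D-d)|}\Big)\qquad\text{if }n\ge2d.\tag{7}$$

*Derivation.* The lower bound is immediate from (4). By (2), $n=dp(1+\kappa)$ and $\tilde m\ge D\mu+dq\ge dq(1+\kappa)$. Since $p+q\le1$, this gives
$$V\le(1+1/\kappa)(1/n+1/\tilde m).$$
For (6), use $\kappa\ge\lambda$ and $\tilde m\ge D\mu\ge m/(1+1/\lambda)$. For (7), use $\kappa\ge n/d-1\ge1$. If $m>D-d$, then $\tilde m\ge m-(D-d)$. If $m<D-d$, then $r\le m/(D-d)$, so $\tilde m\ge m-m^2/(D-d)$. □

Theorem 1 therefore has the following consequences:

- For fixed $\lambda$, $R/\rho\to1$ in probability whenever $n,m\to\infty$. No relation among $n,m,d,D$ is needed.
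- For $n\ge2d$, the accuracy is uniform over all $\lambda>0$, provided $n$, $m$ and $|m-(D-d)|$ are large. The last quantity may grow arbitrarily slowly.
- If $n\to\infty$ and $V$ decays at least as fast as a negative power of $n$, a union bound gives the approximation for all inliers simultaneously.

## 4 Effect of the Dimension and the Hyper-parameter

We now compare $\rho$ with $\rho_0$.

**Corollary 1.** *For all parameters,*
$$\frac{\rho_0}{\rho}=1+\Big(1-\frac dD\Big)\frac{\alpha}{(\lambda+\mu)(1+\kappa)}.\tag{8}$$
*If $\lambda$ is fixed, $n,m\to\infty$, and $d\le D$ vary arbitrarily, then $R/\rho_0\to1$ in probability if and only if*
$$\Big(1-\frac dD\Big)\frac{n/d}{(1+m/D)(1+m/D+n/d)}\to0.\tag{9}$$

*Derivation.* Eq. (2) gives
$$\frac n{d\alpha}=1+\frac1\kappa,\qquad \frac m{D\mu}=1+\frac1\kappa+\Big(1-\frac dD\Big)\frac\alpha{\kappa(\lambda+\mu)}.$$
Dividing gives (8). Both displayed quantities lie in $[1,1+1/\lambda]$. For fixed $\lambda$, therefore, $\alpha$ is comparable to $n/d$ and $\mu$ to $m/D$. Thus (9) is equivalent to $\rho/\rho_0\to1$, and Theorem 1 with (6) finishes the proof. □

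Fixing $d$ and $D$ recovers Theorem 1 of [20]. If instead $d\le\min(n,D/2)$, condition (9) is equivalent to $m/D\to\infty$. In that case the earlier formula needs many more outliers than dimensions.

**Corollary 2.** *Let $d<D$. Then $\rho$ is strictly increasing in $\lambda$ and tends to $\rho_0$ as $\lambda\to\infty$. If also $n>d$, then for every $\lambda>0$,*
$$\rho\le\frac{\lambda\,md}{(n-d)(D-d-m)}\ \text{ if }m<D-d,\qquad \rho\ge\frac{(m-D+d)\,d}{nD}\ \text{ if }m>D-d.$$

*Derivation.* In the variables $(\log\alpha,\log\mu)$, system (2) has Jacobian determinant $\nu_1\nu_2>0$, so its solution is smooth in $\lambda$. Put
$$z_1=1-\frac{\partial\log\alpha}{\partial\log\lambda},\qquad z_2=1-\frac{\partial\log\mu}{\partial\log\lambda},\qquad \omega=z_1-z_2=\frac{\partial\log\rho}{\partial\log\lambda}.$$
Differentiating (2) gives
$$1=\Big(1+\frac\lambda{\kappa^2}\Big)z_1+\frac{\mu\,\omega}{\kappa^2},\qquad 1=\Big(1+\frac{d\lambda}{D\kappa^2}+\frac{(D-d)\lambda}{D(\lambda+\mu)^2}\Big)z_2-\frac{d\alpha\,\omega}{D\kappa^2}.$$
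The second bracket is strictly larger than the first. If $\omega\le0$, these equations force $z_1>z_2$, a contradiction. The limit follows from (8).

If $m<D-d$, then $r\le m/(D-d)$ gives $\mu\le\lambda m/(D-d-m)$, while $\alpha\ge(n-d)/d$. For the last inequality, use
$$m-D+d\le D\mu+dq=\rho(D\alpha+dp)\le\rho Dn/d.\qquad\square$$

The first bound quantifies, for positive $\lambda$, the exact separation of independent subspaces shown in [10]. For example, take $d=10$, $n=D=1000$, $m=500$ and $\lambda=0.01$. Then $\rho_0=5\times10^{-3}$, whereas $\rho<1.1\times10^{-4}$.

A large $\lambda$ is recommended in [20] on the basis of clustering accuracy. Corollary 2 shows the cost of that choice in terms of the outliers' contribution.

## 5 Relaxing the Data Model

Proposition 1 needs only one isotropic population. The other may be noisy or come from several subspaces.

**Corollary 3.** *Fix a unit vector $x$, and let $s\ge2$ and $0<\varepsilon\le1$.*

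*(a) Let the $u_j$ be arbitrary fixed vectors, and let the outliers be as in Section 3. Define $\tau,\nu,\bar G$ by Proposition 1 with $\Lambda=A+\lambda$. Except with probability $C_s(\varepsilon\sqrt\nu)^{-s}$, the contributions $\mathrm{Cont}^{\rm in}$ and $\mathrm{Cont}^{\rm out}$ are within $\varepsilon\tau|\bar Gx|\le\varepsilon$ of $x^{\mathrm T}A\bar Gx$ and $\tau x^{\mathrm T}\bar Gx$, respectively.*

*(b) Let the $y_j$ be arbitrary fixed vectors, let the $u_j$ be as in Section 3, and assume $x\in\mathbb S$ and $n>d$. Except with probability $C_s(\varepsilon\sqrt{n-d})^{-s}$, the contributions $\mathrm{Cont}^{\rm in}$ and $\mathrm{Cont}^{\rm out}$ are within $\varepsilon$ of deterministic numbers $p_x>0$ and $q_x\ge0$ satisfying*
$$\frac{q_x}{p_x}\le\frac d{n-d}\sum_j(x^{\mathrm T}y_j)^2 .$$

*Derivation.* For (a), note that $\mathrm{Cont}^{\rm out}=1-x^{\mathrm T}\Lambda Gx$ and $|\bar GAx|,|\bar G\Lambda x|\le1$. Apply Proposition 1(a) and Markov's inequality.

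For (b), let $\Lambda=\tilde B+\lambda$ be the Schur complement of $B+\lambda$ on $\mathbb S$. Then $\tilde B\succeq0$ and $x^{\mathrm T}\tilde Bx\le x^{\mathrm T}Bx$. The $\mathbb S$-block of $G$ is $(A+\Lambda)^{-1}$, so
$$\mathrm{Cont}^{\rm in}=1-x^{\mathrm T}\Lambda(A+\Lambda)^{-1}x,\qquad \mathrm{Cont}^{\rm out}=x^{\mathrm T}\tilde B(A+\Lambda)^{-1}x.$$
Apply Proposition 1(a) to the inliers inside $\mathbb S$, where $\nu\ge d\tau\ge n-d$. This gives the approximation with $p_x=\tau x^{\mathrm T}\bar Gx$ and $q_x=x^{\mathrm T}\tilde B\bar Gx$. Since $\bar G$ is a decreasing function of $\tilde B$, Chebyshev's sum inequality gives $q_x\le(x^{\mathrm T}\tilde Bx)(x^{\mathrm T}\bar Gx)$. □

## 6 Conclusion

For uniform inliers and outliers, we replaced the fixed-dimension limit of [20] by a finite-sample law whose constants are uniform over all parameters. Its relative error has exact order $\sqrt V$ when $d\ge2$ and $V$ is small. The earlier limit is the supremum of the new value over $\lambda$. Our results do not describe $R$ when $V$ is of order one or larger, and they concern the self-representation rather than the final clustering error.

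## References

[1] F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics*, 20, 2016.

[2] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

[3] C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52(6), 2024.

[4] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

[5] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 61(11), 2015.

[6] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[7] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 2017.

[8] D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21, 2020.

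[9] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, 2026 version.

[10] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan. Robust and efficient subspace segmentation via least squares regression. In *ECCV*, 2012.

[11] R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

[12] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4), 1967.

[13] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

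[16] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 40(4), 2012.

[17] T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[19] S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Transactions on Information Theory*, 58(7), 2012.

[20] M. Yamaguchi, G. Irie, T. Kawanishi, and K. Kashino. Delving deep into least square regression model for subspace clustering. In *BMVC*, 2019.

[21] C. You, D. P. Robinson, and R. Vidal. Provable self-representation based outlier detection in a union of subspaces. In *CVPR*, 2017.

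## Supplementary

It suffices to treat even $s$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$. Gaussian integration by parts and the removal of rows by Schur complements are standard techniques; see [7, 15]. We also use the following facts.

- **(F1)** A polynomial $P$ of degree at most two in independent uniform signs, or in standard Gaussians, satisfies $\|P\|_s\le(s-1)\|P\|_2$ [14, Theorem 9.21], [6, Theorem 5.10].
- **(F2)** If $\|X\|_4\le C\|X\|_2$, then $\mathbb P(|X|\ge\|X\|_2/2)\ge c$. This is the Paley–Zygmund inequality.
- **(F3)** If events $\mathcal A_i$ each have probability at least $c$ and $\omega_i\ge0$, then $\sum\omega_i1_{\mathcal A_i}\ge\frac c2\sum\omega_i$ with probability at least $c/2$. This follows by taking expectations.
- **(F4)** There is an absolute $C_0\ge2$ such that, for $m\ge C_0D$ and $Y$ as in Proposition 1, $YY^{\mathrm T}\succeq\frac m{2D}I$ with probability at least $1-2e^{-cm}$ [18, Theorem 5.39].
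- **(F5)** For $t,\ell\in[0,1]$, we have $2t(1-\ell)\ge t(1-t)+(t-\ell)$. Indeed, $t(1-\ell)+\ell(1-t)\ge\min(t,1-t)$.

### A. A Gaussian estimate

**Lemma 1.** *Let $g_k$ be finitely many independent standard Gaussian vectors in $\mathbb R^m$, and let $a,\tau,\lambda_k>0$. Put $t_k=\tau/(\lambda_k+\tau)$ and $\nu=a\tau+\sum t_k(1-t_k)$. Assume that $\delta=m-a\tau-\sum t_k$ satisfies $|\delta|\le2$. Let*
$$N=\Big(a+\sum_k g_kg_k^{\mathrm T}/\lambda_k\Big)^{-1},\qquad T=\operatorname{tr}N,\qquad F=\operatorname{tr}N^2.$$
*If $\nu\ge C_s$, then*
$$\|T-\tau\|_s\lesssim\tau/\sqrt\nu,\qquad \|F\|_s\lesssim\tau^2/\nu,\qquad \mathbb EF\ge\tau^2/(8\nu).$$

*Proof.* Rescaling $a$ and the $\lambda_k$, assume $\tau=1$, so that $t_k\lambda_k=1-t_k$. Put $\ell_{k,j}=g_k^{\mathrm T}N^jg_k/\lambda_k$ and $\ell_k=\ell_{k,1}\in[0,1]$. Then
$$\sum_k\ell_{k,j}=\operatorname{tr}N^{j-1}-a\operatorname{tr}N^j.$$
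In particular $\sum(t_k-\ell_k)=a(T-1)-\delta$. The nonnegative sums $L_j=\sum_kt_k\ell_{k,j}$ satisfy $L_2\le T$, $L_3\le F\le T^2$ and $L_5\le F^2$. By (F5), we have the deterministic bound
$$\hat\nu:=a+\sum_kt_k(1-\ell_k)\ge(\nu+aT-\delta)/2\ge\nu/3 .$$

The derivative of $N$ in the $i$th coordinate of $g_k$ is $-N(e_ig_k^{\mathrm T}+g_ke_i^{\mathrm T})N/\lambda_k$. Since $N\preceq I/a$, integration by parts is justified. For any polynomial $\phi$ it gives
$$\mathbb E[\lambda_k\ell_k\phi(T)]=\mathbb E\big[(T(1-\ell_k)-\ell_{k,2})\phi(T)-2\ell_{k,3}\phi'(T)\big],$$
$$\mathbb E[\lambda_k\ell_{k,2}\phi(F)]=\mathbb E\big[(F(1-\ell_k)-T\ell_{k,2}-2\ell_{k,3})\phi(F)-4\ell_{k,5}\phi'(F)\big].$$
Multiply by $t_k$ and sum over $k$. On the left, use $\sum(1-t_k)\ell_k=\hat\nu-aT+\delta$ and $\sum(1-t_k)\ell_{k,2}=T-aF-L_2$. We obtain
$$\mathbb E[\hat\nu(T-1)\phi(T)]=\mathbb E[(L_2+\delta)\phi(T)+2L_3\phi'(T)],\tag{10}$$
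$$\mathbb E[\hat\nu F\phi(F)]=\mathbb E[(T+(T-1)L_2+2L_3)\phi(F)+4L_5\phi'(F)].\tag{11}$$
Taking $\phi(T)=(T-1)^{s-1}$ in (10) gives
$$\nu\,\mathbb E(T-1)^s\lesssim\mathbb E(T-1)^s+\mathbb E(T-1)^{s-2}.$$
Taking $\phi(F)=F^{s-1}$ in (11) gives
$$(\nu/3-4s)\,\mathbb EF^s\le\mathbb E[(T+T^2)F^{s-1}].$$
Hölder's inequality now proves both upper bounds.

For the lower bound, put $t_k'=t_k/(2-t_k)$ and $a'=2a+2\sum(t_k-t_k')\in[\nu,2\nu]$. The parameters $(a',1/2)$, in place of $(a,\tau)$, have weights $t'_k$, the same $\delta$, and effective size at least $\nu/2$. Let $N'$ be the corresponding inverse. The first upper bound, applied to $N$ and $N'$, gives $\mathbb E\operatorname{tr}(N-N')\ge1/4$. On the other hand,
$$\operatorname{tr}(N-N')=(a'-a)\operatorname{tr}(NN')\le2\nu F.\qquad\square$$

### B. Proof of Proposition 1

By rotation invariance, take $\Lambda=\operatorname{Diag}(\lambda_k)$. With $t_k=\tau/(\lambda_k+\tau)$,
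$$m=D\tau+\sum t_k,\qquad \nu=D\tau+\sum t_k(1-t_k).$$
Realize $Y$ by normalizing the columns of a standard Gaussian matrix with rows $g_k\in\mathbb R^m$. Let $J$ be the diagonal matrix of its squared column norms. Then $J$ is independent of $Y$, and the rows of $Y$ are $w_k=J^{-1/2}g_k$.

For a set $\mathcal I$ of at most two row indices, put
$$M_{\mathcal I}=\Big(I+\sum_{k\notin\mathcal I}\frac{w_kw_k^{\mathrm T}}{\lambda_k}\Big)^{-1},\qquad \Phi_{\mathcal I}=\operatorname{Diag}\Big(\sum_{k\in\mathcal I}w_{kj}^2\Big)_{j\le m}^{1/2},\qquad K_{\mathcal I}=\Phi_{\mathcal I}M_{\mathcal I}\Phi_{\mathcal I}.$$
The Schur complement formula says that the $\mathcal I$-block of $G$ is the inverse of $(\lambda_k1_{k=l}+w_k^{\mathrm T}M_{\mathcal I}w_l)_{k,l\in\mathcal I}$. In particular,
$$G_{kk}=\frac1{\lambda_k+\theta_k},\qquad \theta_k=w_k^{\mathrm T}M_{\{k\}}w_k.$$

**Step 1: A common good event.** We construct events $\Omega\subseteq\Omega_0$ such that $\mathbb P(\Omega^c)\lesssim\nu^{-s}$ and
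$$\big\|\,\|K_{\mathcal I}\|_F1_{\Omega_0}\big\|_{8s}\lesssim\eta,\qquad \|G_{kk}1_\Omega\|_{8s}\lesssim\bar G_{kk}.\tag{12}$$
The event $\Omega_0$ will depend only on $J$, and $\Omega$ will be unchanged when any row changes sign.

*Case $m\ge C_0D$.* Let $\Omega_0$ be the whole space and $\Omega$ the event in (F4). Here $m/2\le D\tau\le\nu\le m$, so $G\preceq2\bar G$ on $\Omega$. Also $0\preceq K_{\mathcal I}\preceq\Phi_{\mathcal I}^2$, so $\|K_{\mathcal I}\|_F^2\le\operatorname{tr}\Phi_{\mathcal I}^4$. Each fixed moment norm of $w_{kj}$ is at most a constant times $D^{-1/2}$. Hence $\|\operatorname{tr}\Phi_{\mathcal I}^4\|_{4s}\lesssim m/D^2\lesssim\eta^2$.

*Case $m<C_0D$.* Let $\Omega_0=\{\frac D2I\preceq J\preceq2DI\}$. Chi-square tails give $\mathbb P(\Omega_0^c)\le2me^{-cD}\lesssim\nu^{-s}$, because $\nu\le m<C_0D$. Put
$$N_{\mathcal I}=\Big(D+\sum_{k\notin\mathcal I}g_kg_k^{\mathrm T}/\lambda_k\Big)^{-1},\qquad \tilde\Phi=J^{1/2}\Phi_{\mathcal I},\qquad \tilde K=\tilde\Phi N_{\mathcal I}\tilde\Phi .$$
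Lemma 1 applies to $N_{\mathcal I}$, with $\delta=\sum_{k\in\mathcal I}t_k$ and effective size in $[\nu-1/2,\nu]$. On $\Omega_0$ we have $\tilde K/2\preceq K_{\mathcal I}\preceq2\tilde K$.

The variables $\tilde\Phi_{jj}^2=\sum_{k\in\mathcal I}g_{kj}^2$ are independent of $N_{\mathcal I}$, and
$$\|\tilde K\|_F^2=\sum_{i,j}\tilde\Phi_{ii}^2\tilde\Phi_{jj}^2(N_{\mathcal I})_{ij}^2.$$
For nonempty $\mathcal I$, conditional Minkowski and Lemma 1 therefore give
$$\big\|\,\|\tilde K\|_F\big\|_{8s}\lesssim\eta,\qquad \mathbb E\|\tilde K\|_F^2\gtrsim\eta^2.\tag{13}$$
This proves the first part of (12).

Set $\epsilon=1/(64s)$ and
$$\Omega=\Omega_0\cap\{\operatorname{tr}N_\emptyset\ge\tau/2,\ \|N_\emptyset\|_F\le\epsilon\tau\}.$$
Lemma 1 gives the required bound on $\mathbb P(\Omega^c)$. Since $N_{\{k\}}\succeq N_\emptyset$, on $\Omega$ the eigenvalues $\beta_i$ of $N_{\{k\}}$ satisfy $\sum_i\min(\beta_i,\epsilon\tau)\ge\tau/2$. This last condition does not involve $g_k$. Whenever it holds, concavity of the logarithm gives, for $u\ge0$,
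$$\mathbb E_{g_k}\exp(-u\,g_k^{\mathrm T}N_{\{k\}}g_k)=\prod_i(1+2u\beta_i)^{-1/2}\le(1+2u\epsilon\tau)^{-16s}.$$
Integrating against $u^{8s-1}$ bounds the conditional moment of order $-8s$ by $C_s\tau^{-8s}$. On $\Omega_0$ we have $\theta_k\ge g_k^{\mathrm T}N_{\{k\}}g_k/2$. Thus $\|\theta_k^{-1}1_\Omega\|_{8s}\lesssim1/\tau$. The inequality $G_{kk}\le\bar G_{kk}(1+\tau/\theta_k)$ completes the proof of (12).

Below, $X=O(b)$ means $\|X1_\Omega\|_s\lesssim b$. Each estimate involves products of at most five factors controlled in $L^{8s}$, so Hölder's inequality applies. Sums are bounded by Minkowski's inequality, and no union bound over rows is taken.

**Step 2: Comparing two rows.** Let $\mathcal I=\{k,l\}$ with $k\ne l$, and put $\sigma_{ij}=w_i^{\mathrm T}M_{\mathcal I}w_j$ for $i,j\in\mathcal I$. Condition on $J$ and the other rows of $Y$. This fixes $\Omega_0$, $\Phi_{\mathcal I}$ and $K_{\mathcal I}$. Moreover $w_k+\mathrm iw_l=\Phi_{\mathcal I}\zeta$, where the $\zeta_j$ are independent and uniform on the complex unit circle. Hence
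$$\sigma_{kk}-\sigma_{ll}+2\mathrm i\sigma_{kl}=\zeta^{\mathrm T}K_{\mathcal I}\zeta.\tag{14}$$
The conditional $L^{8s}$ norm of (14) is at most $C_s\|K_{\mathcal I}\|_F$. To see this, insert independent signs into the $\zeta_j^2$ in the diagonal sum, and separately into the $\zeta_j$ in the off-diagonal sum. Then apply (F1) to each sum.

By (12), both $\sigma_{kk}-\sigma_{ll}$ and $\sigma_{kl}$ are $O(\eta)$. Inverting the $2\times2$ block gives
$$\theta_k=\sigma_{kk}-\frac{\sigma_{kl}^2}{\lambda_l+\sigma_{ll}},\qquad G_{kl}=-\frac{\sigma_{kl}G_{kk}}{\lambda_l+\sigma_{ll}},\qquad \frac1{\lambda_l+\sigma_{ll}}\le G_{ll}.\tag{15}$$
Since $G_{ll}=O(1/\tau)$ and $\eta\le\tau$, we conclude that
$$\sigma_{kk}-\theta_k=O(\eta),\qquad \theta_k-\theta_l=O(\eta),\qquad G_{kl}=O(\eta\bar G_{kk}\bar G_{ll}).\tag{16}$$

**Step 3: Comparing a row with the trace.** Let $\mathcal I=\{k\}$ and condition in the same way. Now $w_k=\Phi_{\mathcal I}\chi$, where $\chi$ is a vector of independent uniform signs. By (F1) and (12),
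$$\theta_k=\chi^{\mathrm T}K_{\mathcal I}\chi=\operatorname{tr}K_{\mathcal I}+O(\eta),\qquad |K_{\mathcal I}\chi|=O(\eta).$$
The Sherman–Morrison formula gives
$$\operatorname{tr}(\Phi_{\mathcal I}^2M_\emptyset)=\operatorname{tr}K_{\mathcal I}-G_{kk}|K_{\mathcal I}\chi|^2=\theta_k+O(\eta).$$
The columns of $Y$ have unit length, so $\sum_k\Phi_{\{k\}}^2=I$. Averaging over $k$ and using (16), we find
$$\theta_k=\Theta+O(\eta),\qquad\text{where }\Theta=\operatorname{tr}M_\emptyset/D.$$

**Step 4: Identifying the trace.** Put $\ell_k=1-\lambda_kG_{kk}\in[0,1]$. Then $\sum\ell_k=\operatorname{tr}(Y^{\mathrm T}GY)=m-D\Theta$, and so
$$\operatorname{tr}[\Lambda(G-\bar G)]=\sum_k(t_k-\ell_k)=D(\Theta-\tau).\tag{17}$$
Substituting $t_k-\ell_k=t_k(1-\ell_k)(\tau-\theta_k)/\tau$ yields
$$\Big[D\tau+\sum_kt_k(1-\ell_k)\Big](\Theta-\tau)=\sum_kt_k(1-\ell_k)(\Theta-\theta_k).$$
By (F5) and (17), the bracket is at least $(\nu+D\Theta)/2\ge\nu/2$. By (12), $1-\ell_k=O(1-t_k)$, so the right side is $O(\nu\eta)$. Thus $\Theta-\tau=O(\eta)$, which proves (b). It also gives $\theta_k-\tau=O(\eta)$ and
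$$G_{kk}-\bar G_{kk}=(\tau-\theta_k)G_{kk}\bar G_{kk}=O(\eta\bar G_{kk}^2).$$

**Step 5: Bilinear forms.** By the last estimate and Cauchy–Schwarz, the diagonal part of $v^{\mathrm T}(G-\bar G)v'$ is $O(\eta|\bar Gv||\bar Gv'|)$.

The law of $(G,1_\Omega)$ is unchanged when $G_{kl}$ is replaced by $\chi_k\chi_lG_{kl}$ for independent signs $\chi_k$. So (F1) and (16) give
$$\Big\|\sum_{k\ne l}v_kv_l'G_{kl}1_\Omega\Big\|_s^2\lesssim\sum_{k\ne l}(v_kv'_l)^2\|G_{kl}1_\Omega\|_s^2\lesssim\eta^2|\bar Gv|^2|\bar Gv'|^2 .$$
This proves (a).

**Step 6: The lower bound.** Take $s=2$ and $\mathcal I=\{k,l\}$. Conditionally, (14) has a rotation-invariant law in the complex plane, with second absolute moment at least $\|K_{\mathcal I}\|_F^2$. Therefore
$$\mathbb E[\sigma_{kl}^21_{\Omega_0}]\ge\tfrac18\,\mathbb E[\|K_{\mathcal I}\|_F^21_{\Omega_0}].$$
The right side is at least $c\eta^2$ in both cases of Step 1:

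- If $m<C_0D$, use (13) and $K_{\mathcal I}\succeq\tilde K/2$ on $\Omega_0$. By Cauchy–Schwarz, the part of $\mathbb E\|\tilde K\|_F^2$ on $\Omega_0^c$ is negligible for large $\nu$.
- If $m\ge C_0D$, then $\theta_k\ge\tau/2$ on $\Omega$. Hence $\mathbb E\operatorname{tr}K_{\mathcal I}=2\mathbb E\sigma_{kk}\ge2\mathbb E\theta_k\gtrsim\tau$. Now use $\|K_{\mathcal I}\|_F^2\ge(\operatorname{tr}K_{\mathcal I})^2/m$ and $m\le2\nu$.

Step 2 also shows that $\|\sigma_{kl}1_{\Omega_0}\|_4\lesssim\eta$. Thus (F2) gives $\mathbb P(|\sigma_{kl}|\ge c\eta)\ge c$. By Step 4 and (16), we have $\theta_k,\sigma_{ll}\le2\tau$ except with probability $C/\nu$. The formula for $G_{kl}$ in (15) now proves (c). □

### C. Proof of Theorem 1(i)

Enlarging $C_s$, we may assume that $V$ is small in terms of $s$. By (5), both $\nu_1$ and $\nu_2$ are at least $1/V$, hence large. We condition on $x$.

Recall that $\xi\alpha_\xi'/\alpha_\xi\in[0,1]$. As $\xi$ ranges over $[\mu,2\mu]$, each of $\alpha,\kappa,p,q,r,1-r,f$ therefore changes by a bounded factor. So do $\nu_1$ and, by (3), $\nu_2$. Consequently
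$$h(2\mu)-h(\mu)\asymp\nu_2,\qquad \nu_2\ge\tfrac12\min(dpq,d\alpha).\tag{18}$$

**Step 1: The inliers.** Let $\Gamma_\xi=(A+\lambda+\xi)^{-1}$ as an operator on $\mathbb S$, and let $\Gamma=\Gamma_\mu$. For $\xi\in\{\mu,2\mu\}$, apply Proposition 1 with exponent $2s$ to the inliers inside $\mathbb S$, taking $\Lambda=(\lambda+\xi)I$. Then $\tau=\alpha_\xi$ and the effective size is $\nu_1(\xi)$.

In Steps 1 and 2, $O(\cdot)$ denotes an $L^{2s}$ bound on the intersection of the two resulting events. In any fixed orthonormal basis, each entry of $\Gamma-I/\kappa$ is $O(p/(\kappa\sqrt{\nu_1}))$. Since $A\Gamma=I-(\lambda+\mu)\Gamma$, it follows that
$$\mu x^{\mathrm T}\Gamma x=q\big(1+O(\nu_1^{-1/2})\big),\qquad x^{\mathrm T}A\Gamma x=p\big(1+O(\nu_1^{-1/2})\big),\tag{19}$$
$$\mu|\Gamma x|=O\big(q\sqrt{1+dp^2/\nu_1}\big),\qquad |A\Gamma x|=O\big(p\sqrt{1+d/\nu_1}\big).\tag{20}$$

**Step 2: The outliers' penalty given the inliers.** Define
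$$h_A(\xi)=D\xi+\xi\operatorname{tr}(A+\lambda+\xi)^{-1},$$
with the trace taken over $\mathbb R^D$. Let $\mu_A$ solve $h_A(\mu_A)=m$, and put $\nu_A(\xi)=\xi h_A'(\xi)$. For $\Lambda=A+\lambda$, Proposition 1 has $\tau=\mu_A$ and $\nu=\nu_A(\mu_A)$.

For $\xi\in\{\mu,2\mu\}$,
$$h_A(\xi)-h(\xi)=\xi\Big(\operatorname{tr}\Gamma_\xi-\frac d{\lambda+\xi+\alpha_\xi}\Big).$$
This is $O(dpq/\sqrt{\nu_1})$ by Proposition 1(a), and $O(d\alpha/\sqrt{\nu_1})$ by Proposition 1(b). By (18), it is $O(\nu_2/\sqrt{\nu_1})$. Discarding a further event of probability at most $C_s\nu_1^{-s}$, we may assume that both differences are at most $c_1\nu_2$ in absolute value, for a sufficiently small absolute $c_1$.

The function $\nu_A$ is the sum of $D\xi$ and terms $b\xi/(b+\xi)^2$ with $b>0$. Hence $|\partial\log\nu_A/\partial\log\xi|\le1$. It follows that, throughout $[\mu/2,2\mu]$,
$$\nu_A(\xi)\asymp h_A(2\mu)-h_A(\mu)\asymp\nu_2.$$
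Since $h(\mu)=m$, we conclude that
$$\mu_A\in[\mu/2,2\mu],\qquad \nu_A(\mu_A)\asymp\nu_2,\qquad \mu_A/\mu-1=O(\nu_1^{-1/2}).\tag{21}$$

**Step 3: The outliers.** Condition on the inliers and let $\bar G=(A+\lambda+\mu_A)^{-1}$. On $\mathbb S$, it has the same eigenvectors as $\Gamma$. Corresponding eigenvalues differ by factors in $[1/2,2]$ that are within $2|\mu_A/\mu-1|$ of $1$.

Use $\mathrm{Cont}^{\rm out}=1-x^{\mathrm T}(A+\lambda)Gx$ and $|\bar G(A+\lambda)x|\le1$. Outside an event of conditional probability at most $C_s\nu_2^{-s}$, Proposition 1(a) gives the conditional bounds
$$\|\mathrm{Cont}^{\rm out}-\mu_Ax^{\mathrm T}\bar Gx\|_s\lesssim\frac{\mu|\Gamma x|}{\sqrt{\nu_2}},\qquad \|\mathrm{Cont}^{\rm in}-x^{\mathrm T}A\bar Gx\|_s\lesssim\frac{\mu|\Gamma x||A\Gamma x|}{\sqrt{\nu_2}}.$$
Now integrate over the inliers. By (19) and (21), the two leading terms equal $q$ and $p$ up to relative $L^s$ errors of at most $C_s\nu_1^{-1/2}$. By (20), (5) and the inequality
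$$q^2(1+d/\nu_1)\le1+dq^2/\nu_1,$$
the two remainders have $L^s$ norms at most $C_sq\sqrt V$ and $C_sp\sqrt V$.

The discarded events have total probability at most $C_sV^s$. Markov's inequality at level $\varepsilon/3$ controls both contributions. It then controls their ratio, because $q/p=\rho$. □

### D. Proof of Theorem 1(ii)

We use the preceding results with $s=2$, so all constants are absolute. For small $V$, part (i) gives $|R/\rho-1|\le1/4$ with probability at least $1/2$. We may therefore assume $\rho'\in[\rho/2,3\rho/2]$.

**Step 1: Reduction to a Frobenius norm.** Choose an orthonormal basis of $\mathbb R^D$ whose first $d$ vectors span $\mathbb S$ and diagonalize $A$, with eigenvalues $a_k$. Below, indices range from $1$ to $d$. Put
$$\gamma_k=\frac1{a_k+\lambda+\mu},\qquad b_k=\lambda+(1+\rho')a_k.$$
Then
$$Q:=\mathrm{Cont}^{\rm out}-\rho'\,\mathrm{Cont}^{\rm in}=x^{\mathrm T}Wx,\qquad W_{kl}=1_{k=l}-\tfrac12(b_k+b_l)G_{kl}.$$
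Given the other points, $x$ is uniform on the unit sphere of $\mathbb S$. Hence
$$\mathbb E_xQ^2=\frac{(\operatorname{tr}W)^2+2\|W\|_F^2}{d(d+2)}.$$
Write $x=g/|g|$ with $g$ standard Gaussian. By (F1), the independence of $x$ and $|g|$, and $\mathbb E|g|^8\ge(\mathbb E|g|^4)^2$, we have $\mathbb E_xQ^4\le81(\mathbb E_xQ^2)^2$. Thus (F2) gives $|Q|\ge c\|W\|_F/d$ with conditional probability at least $c$.

By part (i), $p/2\le\mathrm{Cont}^{\rm in}\le2p$ except with probability $CV$. Since $R-\rho'=Q/\mathrm{Cont}^{\rm in}$, it suffices to prove
$$\mathbb P\big(\|W\|_F^2\ge c\,d^2q^2V\big)\ge c.\tag{22}$$

**Step 2: The spread of the inlier spectrum.** Let $\bar\gamma$ be the mean of the $\gamma_k$. Apply Proposition 1(c) and (F3) to the off-diagonal entries of $\Gamma$ in a fixed basis of $\mathbb S$. Since $d\ge2$, with probability at least $c$,
$$U:=\sum_k(\gamma_k-\bar\gamma)^2=\|\Gamma-\bar\gamma I\|_F^2\gtrsim\frac{d^2p^2}{\kappa^2\nu_1}.\tag{23}$$
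Averaging (19) over that basis shows that $\bar\gamma\ge1/(2\kappa)$ and $\operatorname{tr}(A\Gamma)\ge dp/2$, except with probability $CV$. The first two statements of (21) also fail with probability at most $CV$. So all these properties hold together with probability at least $c$. Fix inliers for which they hold.

We have
$$b_k\gamma_k=1+\rho'-\beta\gamma_k,\qquad \beta=\mu+\rho'(\lambda+\mu)\ge\rho\kappa/2.\tag{24}$$
The mean of the $b_k\gamma_k$ is
$$\lambda\bar\gamma+(1+\rho')\operatorname{tr}(A\Gamma)/d\ \ge\ \tfrac12(\lambda/\kappa+p+q/2)\ \ge\ \tfrac14.$$
Splitting each sum of squares into its mean and its spread, (23) and (24) give
$$\sum_k\gamma_k^2\gtrsim\frac d{\kappa^2}\Big(1+\frac{dp^2}{\nu_1}\Big),\qquad \sum_k(b_k\gamma_k)^2\gtrsim d\Big(1+\frac{dq^2}{\nu_1}\Big).$$
By (5), it follows that
$$H_1:=\frac{\mu^2}{\nu_2}\sum_k(b_k\gamma_k)^2\sum_l\gamma_l^2\ \gtrsim\ d^2q^2\Big(V-\frac1{\nu_1}\Big).$$

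Next, $1-b_k\bar G_{kk}=(\mu_A-\rho'a_k)\bar G_{kk}$ and $\bar G_{kk}\ge\gamma_k/2$. Also,
$$(\mu_A-\rho'a_k)\gamma_k=\big(\mu_A+\rho'(\lambda+\mu)\big)\gamma_k-\rho'$$
is affine in $\gamma_k$, with slope at least $\rho\kappa/2$. Therefore
$$H_2:=\sum_k(1-b_k\bar G_{kk})^2\ \gtrsim\ \rho^2\kappa^2U\ \gtrsim\ d^2q^2/\nu_1 .$$
Altogether, $H_1+H_2\gtrsim d^2q^2V$.

**Step 3: The outliers' fluctuation.** By (24), the positive sequences $(b_k\gamma_k)^2$ and $\gamma_k^2$ are oppositely ordered. Chebyshev's sum inequality gives
$$\frac{\mu^2}{\nu_2}\sum_kb_k^2\gamma_k^4\le\frac{H_1}d,\qquad\text{and hence}\qquad \frac{\mu^2}{\nu_2}\sum_{k\ne l}b_k^2\gamma_k^2\gamma_l^2\ge\frac{H_1}2 .$$
Apply Proposition 1 to the outliers with $\Lambda=A+\lambda$. By (21), $\eta^2\asymp\mu^2/\nu_2$ and $\bar G_{kk}\asymp\gamma_k$. This yields two estimates:

- For $k\ne l$ we have $W_{kl}^2\ge b_k^2G_{kl}^2/4$. Part (c) and (F3) give $\|W\|_F^2\ge cH_1$ with conditional probability at least $c$.
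- Part (a) and Markov's inequality give $\sum_kb_k^2(G_{kk}-\bar G_{kk})^2\le CH_1$ with conditional probability at least $1/2$. On that event, $\|W\|_F^2\ge\sum_kW_{kk}^2\ge H_2/2-CH_1$.

Use the first estimate if $H_2\le4CH_1$, and the second otherwise. In either case $\|W\|_F^2\gtrsim H_1+H_2$ with conditional probability at least $c$. This proves (22). □
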